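# The Limits of Imitation Learning by Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning can be reduced to one call of a reinforcement learning solver on a stationary reward computed from the demonstration. We determine, up to absolute constants, how much expert data the best such reduction needs. For $S$ states, a deterministic expert with mixing time $\tau$, and total variation error $\eta$, the answer is
$$\frac{S\tau}{\eta}\,\min\Big\{\tau,\;1+\frac{\eta\log S}{\log(2+\eta\log S)}\Big\}.$$
This can exceed the requirement of a learner that knows the dynamics by an unbounded factor. We also show that, on large state spaces, every reward that ignores the order of the demonstration needs order $S\tau^2/\eta$ samples, a rate the indicator reward already attains. Both lower bounds allow arbitrary randomized, real-valued rewards.

## 1 Introduction

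Demonstrating a task is often easier than writing a reward for it. A particularly simple way to use a demonstration is to convert it into a reward once and pass that reward to a reinforcement learning (RL) solver. Wang et al. (2019) suggested rewarding exactly the demonstrated state-action pairs. Ciosek (2022) analyzed this method under the name ILR and proved that $O(S\tau^3/\eta^2)$ samples bring the learner within total variation $\eta$ of the expert.

There are three places where this guarantee might lose something: the analysis, the choice of reward, and the decision to compute a single reward from the demonstration alone. A natural benchmark is $S\tau/\eta$, the average-reward counterpart of the tabular rates of Rajaraman et al. (2020). Since the solver has access to the dynamics and the reward can be any table of real numbers, one might expect some reward to reach this benchmark. We show that none does in general, and we quantify each of the three losses.

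**Contributions** In Sections 3 and 4, we establish the following sample complexities, each with matching upper and lower bounds.

| Reward passed to the solver | Samples needed |
|---|---|
| Indicator of demonstrated pairs (ILR) | $S\tau^2/\eta$ |
| Best function of the histogram, for $S\ge(\tau/\eta)^5$ | $S\tau^2/\eta$ |
| Best function of the trajectory | $\frac{S\tau}{\eta}\min\big\{\tau,\,1+\frac{\eta\log S}{\log(2+\eta\log S)}\big\}$ |
| Best function of the trajectory and the dynamics | $S\tau/\eta$ |

The two middle rows are the main results. The last row is included only as a benchmark.

## 2 Preliminaries

**Markov Decision Process** We use the average-reward setting of Ciosek (2022), with $S$ states, a finite action set, a transition model $T$ and a fixed initial state. A stationary policy has a limiting (Cesàro) state-action distribution $\mu$, which we call its *occupancy*. Its state marginal $\mu_S$ is invariant under the policy. We write $\|\cdot\|$ for total variation distance. Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide absolute constants.

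**Expert Dataset** The expert policy $\pi_E$ is deterministic. Its chain $P$ is irreducible and aperiodic, with stationary distribution $\rho$, and satisfies $\max_s\|P^\tau(s,\cdot)-\rho\|\le 1/4$. Its occupancy is $\rho^E$. The demonstration is one expert trajectory of $N$ state-action pairs. The *histogram* records how many times each pair occurs. A state is *seen* if it occurs in the demonstration.

**Reductions** A *reduction* is a possibly randomized map from demonstrations to real-valued rewards $r(s,a)$. It may depend on the state and action sets and on $N,\tau,\eta$, but not on $T$. A *histogram reduction* uses the demonstration only through its histogram. ILR is the histogram reduction whose reward is the indicator of the demonstrated pairs.

A reward is *accurate* if every stationary policy maximizing its long-run average has $\|\mu-\rho^E\|\le\eta$. Asking for only one good maximizer would be vacuous, since the expert maximizes a constant reward.

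Let $N_{\rm traj}$ be the least $N$ for which some reduction is accurate with probability at least $2/3$ on every instance with parameters $S,\tau$. Define $N_{\rm hist}$ and $N_{\rm ILR}$ in the same way for histogram reductions and for ILR.

**Markov Chains** The kernel $P^\tau$ contracts total variation by a factor $1/2$ (Levin & Peres, 2017, Chapter 4). Hence every distribution $\alpha$ satisfies
$$\|\alpha P^{4\tau}-\rho\|\le\tfrac1{16},\qquad \|\alpha-\rho\|\le 2\|\alpha-\alpha P^\tau\|\le2\tau\|\alpha-\alpha P\|. \tag{1}$$
Every occupancy also satisfies
$$\|\mu-\rho^E\|\le\|\mu_S-\rho\|+\mu\{(s,a):a\ne\pi_E(s)\}. \tag{2}$$

For a nonempty set $K$ of states, let $\sigma_K$ be the first time $t\ge0$ at which the expert chain is outside $K$. Put $H(K)=\max_s\mathbb E_s\sigma_K$, which is infinite if $K$ contains every state. The next two lemmas are proved in Appendix A.

**Lemma 1.** *With probability at least $1-\delta$, the set $K$ of states seen in $N$ steps satisfies $H(K)\ge N/\big(2(S+\log(1/\delta))\big)$.*

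**Lemma 2.** *For every nonempty $K$ and integer $t\ge0$, we have $\Pr_\rho(\sigma_K\le t)\le(t+2\tau)/H(K)$.*

## 3 How Much Data One RL Call Needs

**Algorithm** ILR rewards a seen state even if the expert usually moves from it to an unseen one. Algorithm 1 rewards only states that pass a test on held-out data. Its parameters are
$$\Lambda=\eta\log S,\quad \lambda=2+\sqrt\Lambda,\quad \theta=\frac1{4\lambda},\quad L=\Big\lceil\frac{126\tau}{\theta\eta}\Big\rceil,\quad k=\Big\lceil\frac{2\log(10S)}{\log\lambda}\Big\rceil.$$

> **Algorithm 1: Rewarding safe states**
>
> 1. Let $K$ be the set of states seen in the first half of the demonstration.
> 2. For each $s\in K$, scan the second half for *trials*. A trial starts at a visit to $s$, lasts $L$ steps, and succeeds if it stays in $K$. The next trial starts at the first visit to $s$ from then on.
> 3. Put $s$ in $G$ if its first $k$ trials are completed and at least half of them succeed.
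> 4. Call the RL solver with the reward in (3).

$$r(s,a)=\mathbf 1\{s\in G\}-\frac{13\tau}{\theta}\,\mathbf 1\{s\in K,\ a\ne\pi_E(s)\}. \tag{3}$$

An increasing affine map places this reward in $[0,1]$ without changing its maximizers.

**Matching Bounds** Throughout, $S$, $\tau$ and $1/\eta$ are at least a sufficiently large absolute constant.

**Proposition 1.** *The sample complexity of the best reduction is*
$$N_{\rm traj}\asymp\frac{S\tau}{\eta}\min\Big\{\tau,\;1+\frac{\eta\log S}{\log(2+\eta\log S)}\Big\}.$$
*The better of ILR and Algorithm 1 attains this rate.*

For $\eta\le1/\log S$, one call therefore reaches the benchmark $S\tau/\eta$. For fixed $\eta$ and $\tau\ge\log S$, the requirement grows as $S\tau\log S/\log\log S$, so every reduction falls short of the benchmark.

**Proposition 2.** *ILR is accurate with probability at least $1-\delta$ whenever $N\ge12\tau^2(S+\log(1/\delta))/\eta$, and $N_{\rm ILR}\asymp S\tau^2/\eta$. If $S\ge(\tau/\eta)^5$, then also*
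$$N_{\rm hist}\asymp S\tau^2/\eta.$$

On large state spaces, then, no support estimate, density estimate or count-based bonus improves on the indicator by more than a constant. Using the order of the data can save a factor of $\tau$.

The upper bounds hold for every action set and need no ergodicity of the learner. In the lower-bound instances every policy is irreducible and aperiodic, so all three assumptions of Ciosek (2022) hold. The main lower bounds use at most $S^6$ actions, while the one for ILR uses two.

## 4 Proof

**Structure of Results** Sections 4.1 and 4.2 analyze Algorithm 1. Section 4.3 defines a random instance that serves both main lower bounds. Section 4.4 gives conditions under which a reward fails on it, and Section 4.5 shows that these conditions hold with constant probability. Section 4.6 derives the propositions.

### 4.1 Rewarding Safe States Certifies Imitation

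The learner does not have to remain in $G$. It is enough for it to spend as much time there as the expert does.

**Lemma 3.** *Let $\theta\in(0,1]$, let $L\ge1$ be an integer, and let $G\subseteq K$. Suppose that $\rho(G)\ge1/2$ and that $\Pr_s(\sigma_K>L)\ge\theta$ for every $s\in G$. Then, for the reward (3), every occupancy satisfies*
$$\|\mu-\rho^E\|\le\frac{126\tau}{\theta L}+8\big(\mathbb E_{\rho^E}r-\mathbb E_\mu r\big).$$

*Proof.* Call a step with $s\in K$ and $a\ne\pi_E(s)$ a *contradiction*, and let $\kappa$ be its probability under $\mu$. Let $(Y_t)$ be the learner's state process started from $\mu_S$. Define
$$\beta_0=\Pr\nolimits_\rho(\sigma_K\le4\tau),\qquad \beta_1=\Pr(Y_0\in G,\ Y_t\notin K\text{ for some }t\le4\tau).$$
Since $H(K)\ge\theta L$, Lemma 2 gives $\beta_0\le6\tau/(\theta L)$.

To bound $\beta_1$, mark disjoint *passages* of the learner. A passage starts at the first visit to $G$ after the previous passage and ends on leaving $K$. By coupling with the expert, each passage has conditional probability at least $\theta$ of lasting more than $L$ steps or containing a contradiction. The number $M_t$ of passages starting before time $t$ thus satisfies
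$$\theta\,\mathbb EM_t\le t/L+\kappa t+2.$$
Each passage contains at most $4\tau$ times that are followed by an exit from $K$ within $4\tau$ steps. Hence $t\beta_1\le4\tau\,\mathbb EM_t$, and letting $t\to\infty$ gives $\beta_1\le4\tau(1/L+\kappa)/\theta$. Therefore
$$\beta:=\beta_0+\beta_1+4\tau\kappa\le\frac{10\tau}{\theta L}+\frac{8\tau\kappa}{\theta}.$$

Split $\mu_S-\rho=\Delta_+-\Delta_-$ into positive and negative parts, each of mass $d=\|\mu_S-\rho\|$. Put $u=\Delta_+(G^c)$ and $w=\rho(G)-\mu_S(G)$, so that $\Delta_-(G^c)=u-w$. Consider the measure
$$\alpha=\min(\mu_S,\rho)+\Delta_+|_G=\rho-\Delta_-+\Delta_+|_G\ \le\ \mu_S.$$

Start the learner and the expert together from $\alpha$, and keep them together until a contradiction or an exit from $K$. Within $4\tau$ steps, contradictions separate mass at most $4\tau\kappa$. Exits separate mass at most $\beta_0$ from $\min(\mu_S,\rho)$ and at most $\beta_1$ from $\Delta_+|_G$. By invariance of $\mu_S$ and (1), every set $E$ satisfies
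$$\mu_S(E)\ge\alpha P^{4\tau}(E)-\beta\ge\rho(E)-u\rho(E)-d/8-\beta.$$
Taking $E=\{\mu_S<\rho\}$ and then $E=\{\mu_S<\rho\}\setminus G$ yields
$$d\le u+d/8+\beta,\qquad u-w\le u/2+d/8+\beta.$$
These imply $5d/8\le2w+3\beta$, so $d\le4w+6\beta$. Finally, $\mu_S(K^c)\le d+\beta_0$, and (2) gives
$$\|\mu-\rho^E\|\le2d+\kappa+\beta_0\le8w+\frac{126\tau}{\theta L}+\frac{97\tau\kappa}{\theta}.$$
The claim follows because $\mathbb E_{\rho^E}r-\mathbb E_\mu r=w+13\tau\kappa/\theta$. ∎

### 4.2 Safe States Can Be Found from the Demonstration

**Lemma 4.** *Algorithm 1 is accurate with probability at least $0.7$ once $N$ is at least a sufficiently large constant times $\frac{S\tau}{\eta}\big(1+\frac{\Lambda}{\log(2+\Lambda)}\big)$.*

*Proof.* Condition on the first half and imagine the trajectory continued forever. By the strong Markov property, the trials of a fixed state $s$ succeed independently with probability $\Pr_s(\sigma_K>L)$. If this probability is below $\theta$, then
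$$\Pr(s\in G)\le2^k\theta^{k/2}=\lambda^{-k/2}\le1/(10S).$$
With probability at least $0.9$, no such state belongs to $G$.

Lemma 2, applied with $t=0$ to the complement of $\{s\}$, bounds the expected time to reach $s$ by $2\tau/\rho(s)$. Completing $k$ trials therefore takes expected time at most $k(L+2\tau/\rho(s))$. Two applications of Markov's inequality give
$$\Pr(s\notin G)\le\frac{2k(L+2\tau/\rho(s))}{N}+2\Pr\nolimits_s(\sigma_K\le L),$$
which also holds trivially for $s\notin K$. Averaging over $\rho$ and using Lemma 2 again,
$$\mathbb E\rho(G^c)\le\frac{2k(L+2\tau S)}{N}+\frac{2(L+2\tau)}{H(K)}.$$

By Lemma 1, $H(K)\gtrsim N/S$ with probability at least $0.9$. Since $k\lesssim S$, the last display is then at most $1/20$ if $N$ is a large multiple of $SL+kS\tau$. In that case $\rho(G)\ge1/2$ with conditional probability at least $0.9$.

On these three events Lemma 3 applies. An optimal policy earns at least the expert's average reward, so its error is at most $\eta$. Finally, $\log\lambda\ge\frac12\log(2+\Lambda)$ gives
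$$SL+kS\tau\lesssim\frac{S\tau}{\eta}\Big(\lambda+\frac{\Lambda}{\log\lambda}\Big)\lesssim\frac{S\tau}{\eta}\Big(1+\frac{\Lambda}{\log(2+\Lambda)}\Big).\qquad∎$$

### 4.3 A Family of Hard Instances

Small sample sizes, and ILR itself, are handled by an elementary example in Appendix A.

**Lemma 5.** *(a) If $N\le10^{-5}S\tau/\eta$, every learner, even one given $T$, has error greater than $\eta$ with probability greater than $1/3$ on some two-action instance. (b) For ILR, the same holds whenever $N\le10^{-6}S\tau^2/\eta$.*

Now fix a reduction and assume $N\ge10^{-5}S\tau/\eta$. For a sufficiently small absolute constant $c_0$, we treat two cases together.

- **(T)** The reduction is arbitrary and $N\le c_0\frac{S\tau}{\eta}\min\{\tau,\Lambda/\log(2+\Lambda)\}$.
- **(H)** It is a histogram reduction, $S\ge(\tau/\eta)^5$, and $N\le c_0S\tau^2/\eta$.

**Idea** We hide a few *candidates* among many ordinary states. A candidate is usually followed by an unseen state, from which the learner can return to the candidate. This creates a long loop that contradicts nothing in the data.

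A histogram does not reveal which states are candidates. A trajectory reveals most of them, but misses those that happened never to take their usual exit. Two further devices deal with general rewards. A set $W$ makes penalties on unseen pairs costly for the expert too, and an occasional jump lets the loop collect a bonus placed anywhere.

**Parameters** Set
$$\ell=\lfloor\tau/40\rfloor,\quad J=\lfloor S^{1/20}\rfloor,\quad m=J\Big\lfloor\frac{S}{4J}\Big\rfloor,\quad n=\frac{N}{m\ell},$$
$$\gamma=\frac1{1000n},\quad q=\frac{\gamma}{48\eta},\quad \varepsilon=\frac q{30}.$$
Let $B=S^{1/40}$ in case (T) and $B=S^{1/4}$ in case (H). Since $S\tau/200\le m\ell\le S\tau/160$, both cases satisfy, for small $c_0$,
$$10^{-3}/\eta\le n\le S^{1/5},\qquad \ell/N\le\gamma\le\min\{\eta,\varepsilon\},\qquad 48/\ell\le q\le1/48. \tag{4}$$

**States and Actions** Partition the states into $V,W,Z$, each of size $m$, and a remainder $D$ of size at least $m$. Split $Z$ into equal blocks $Z_1,\dots,Z_J$. The initial state is a fixed element of $D$.

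Independently, each $v\in V$ is a candidate with probability $B/m$, and each candidate receives a uniform index $j(v)\in\{1,\dots,J\}$. We call these choices the *types*, and write $C$ for the set of candidates.

The actions are the expert action and $S^4$ copies of every pair $(v,y)$, where $v\in V$ and $y$ is any state.

**Transitions** Write $U_E$ for the uniform distribution on $E$, and let
$$p=(1-\gamma-1/N)\,U_V+\gamma\,U_D+\tfrac1{2N}(U_Z+U_W),\qquad \nu=\tfrac12(p+U_W).$$

| State | Action | Next state |
|---|---|---|
| $v\in V\setminus C$ | any | stay with probability $1-1/\ell$, otherwise $p$ |
| $v\in C$ | any | stay with probability $1-1/\ell$, otherwise $\varepsilon p+(1-\varepsilon)U_{Z_{j(v)}}$ |
| $w\in W$ | expert | stay with probability $1-1/\ell$, otherwise $p$ |
| $w\in W$ | other | stay with probability $1-\zeta$, otherwise $p$ |
| $x\in D\cup Z$ | expert | $\nu$ |
| $x\in D\cup Z$ | $(v,y)$ | $v$ with probability $1-q$, and $y$ with probability $q$ |

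In the last row, a state $v\notin C$ is replaced by a fixed candidate. If $C$ is empty, these actions copy the expert action. Taking an "otherwise" branch is called a *departure*.

Every policy is irreducible and aperiodic, because a draw from $p$ is reachable from every state, $p$ has full support, and $V$ has self-loops.

The parameter $\zeta>0$ affects only the holding times of non-expert pairs in $W$. Choose it so small that, for all types, each deterministic policy using such a pair spends at least half its time on such pairs. This is possible because there are finitely many types and deterministic policies.

**Mixing** From any state, the expert draws from $U_V$ within $\ell+1$ steps with probability at least $\frac12\cdot\frac13$. It then stays put until time $\ell+1$ with probability at least $\frac14$. Thus $P^{\ell+1}(s,\cdot)\ge U_V/24$. Since $(23/24)^{33}<1/4$, the mixing time is at most $33(\ell+1)\le\tau$.

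**Names** Finally, permute the names of the states in $Z\cup W$ uniformly at random. Independently, permute the action names uniformly at each state of $D\cup Z\cup W$. The reduction sees only names, while our notation refers to the underlying states and actions.

### 4.4 An Overlooked Candidate Attracts the Solver

Given a reward, write $r_E(x)=r(x,\pi_E(x))$. Let $F$ consist of the $\lceil\varepsilon m\rceil$ states of $V$ with the largest $\max_a r(v,a)$, with ties broken in a fixed order.

**Lemma 6.** *A reward is not accurate if the following conditions hold.*

1. *We have $|C|\le\gamma m$. At most half of $D$, and at most an $\varepsilon$ fraction of each $Z_j$, is seen.*
2. *At each unseen $x\in D\cup Z$, every pair $(v,y)$ has a copy with reward at least $r_E(x)$.*
3. *The set $F$ contains a candidate $v_0$. There are at least $J/12$ disjoint subsets of $W$, of size $m/J$, on each of which the sum of $r_E$ is at most its sum on $Z_{j(v_0)}$.*

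*Proof.* Since all policies are irreducible, there are a number $g$ and a function $h$ such that, with costs $c=g-r$,
$$h(s)=\min_a\Big\{c(s,a)+\sum_{s'}T(s'\mid s,a)h(s')\Big\},$$
and every deterministic policy attaining these minima is optimal (Puterman, 1994, Section 8.4).

Normalize $\min h=0$, and let $y_0$ be a minimizer. Write $h(\alpha)$ for the mean of $h$ under $\alpha$. Put $c_E=g-r_E$, $\underline c(v)=\min_ac(v,a)$ and $b=h(\nu)$. Then $h(p)\le2b$ and $h(U_W)\le2b$.

Choose a minimizing policy $\pi$ that prefers non-expert actions when there is a tie in $D\cup Z$. If $\pi$ uses a non-expert action in $W$, its error is at least $1/2$ by the choice of $\zeta$. Assume that it does not.

*The block of $v_0$ is cheap.* For $w\in W$, we have $h(w)=\ell c_E(w)+h(p)$, so $c_E(w)\le h(w)/\ell$. The subsets in condition 3 therefore have total cost at most $2mb/\ell$. It follows that the mean of $c_E$ on $Z_{j(v_0)}$ is at most $24b/\ell$. Since $h(z)\le c_E(z)+b$ on $Z$,
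$$h(U_{Z_{j(v_0)}})\le(1+24/\ell)\,b. \tag{5}$$

*The state $v_0$ is cheap.* Every $v\in V\setminus(F\cup C)$ satisfies
$$h(v)=\ell\underline c(v)+h(p)\ge\ell\underline c(v_0)+h(p).$$
These states have $p$-mass at least $(1-2\varepsilon)(1-3\varepsilon)\ge1-5\varepsilon$. As $h\ge0$, we get $h(p)\ge(1-5\varepsilon)\big(\ell\underline c(v_0)+h(p)\big)$. Hence
$$\ell\underline c(v_0)\le6\varepsilon h(p)\le12\varepsilon b. \tag{6}$$

*The solver enters the loop.* Equations (4)–(6) give
$$h(v_0)=\ell\underline c(v_0)+\varepsilon h(p)+(1-\varepsilon)h(U_{Z_{j(v_0)}})\le(1+14\varepsilon+24/\ell)\,b\le(1+q)\,b.$$
The action $(v_0,y_0)$ thus has continuation cost $(1-q)h(v_0)\le b$, while the expert action has continuation cost $b$. By condition 2, $\pi$ takes a non-expert action at every unseen state of $D\cup Z$. Whichever one it takes, it moves to $C$ with probability at least $1-q$.

*The loop distorts the occupancy.* Let $\mu_S$ be the stationary distribution of $\pi$. By condition 1, the unseen states of $D\cup Z$ have mass at least
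$$\frac{(1-\varepsilon)^2\mu_S(C)+(\gamma/2)\,\mu_S(V\setminus C)}{\ell}.$$
The arrival rate at $C$ is at least $1-q$ times this mass, and it equals the departure rate $\mu_S(C)/\ell$. Rearranging,
$$\mu_S(C)\ge\frac{\gamma}{8q}\,\mu_S(V\setminus C)=6\eta\,\mu_S(V\setminus C). \tag{7}$$

Under the expert, all states of $V$ have the same arrival rate and holding time, so $\rho(C)\le|C|/m\le\gamma\le\eta$. Flow balance for $z=\rho(D\cup Z)$ gives $z\le2\gamma(1/\ell+z/2)+\gamma/\ell$, and hence $z\le4\gamma/\ell$. Similarly, $\rho(W)\le\ell(z/2+1/N)\le3\gamma$. Therefore $\rho(V\setminus C)\ge3/4$.

If $\|\mu_S-\rho\|\le\eta$, then $\mu_S(V\setminus C)\ge1/2$ and $\mu_S(C)\le2\eta$. This contradicts (7). ∎

### 4.5 Every Reduction Overlooks a Candidate

**Lemma 7.** *In both cases (T) and (H), the conditions of Lemma 6 hold with probability at least $1/2$ over the instance, the demonstration and the reduction's random seed.*

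*Proof.* All $o(1)$ terms are uniform as $\min\{S,\tau,1/\eta\}\to\infty$.

Generate the expert trajectory using three independent i.i.d. *lists*, which are also independent of the types. A draw from $U_V$ or $U_W$ reads the next uniform state and geometric holding time from the list for that set. A draw from $U_D$ reads the next state from the list for $D$.

*Step 1: Condition 1.* Markov's inequality gives $|C|\le\gamma m$ with probability $1-o(1)$. Let $N_D$ and $N_Z$ count visits to $D$ and $Z$.

The number of departures is dominated by a $\mathrm{Binomial}(N,1/\ell)$ variable, whose mean is $nm$. The number of draws from $U_V$ exceeds the number of departures by at most one. Given the types, each such draw lands in $C$ with probability $|C|/m$. Consequently,
$$\mathbb EN_Z\le(nm+1)B/m+1\le3nB,\qquad \mathbb EN_D\le1+\gamma(nm+\mathbb EN_D+\mathbb EN_Z).$$
Thus $\mathbb EN_D\le m/900$. The expected number of draws from $U_W$ is at most $\mathbb EN_D+\mathbb EN_Z+1\le m/800$.

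With probability at least $0.99-o(1)$, there are at most $m/2$ visits to $D$, at most $m/2$ draws from $U_W$, and
$$N_Z\le S^{0.01}nB\le S^{0.46}\le\varepsilon m/J. \tag{8}$$
These bounds give condition 1 and leave at least half of $W$ unseen.

*Step 2: Condition 2.* At an unseen state, the action permutation is independent of the reward table and the state names. For a given pair, the expert action has strictly larger reward than all $S^4$ copies with probability at most $S^{-4}$. A union bound over states and pairs shows that condition 2 fails with probability at most $1/S$.

*Step 3: A candidate in $F$, in case (T).* We find one whose block is entirely unseen.

With probability $1-o(1)$, there are at most $2nm$ draws from $U_V$. A given state occurs more than $5n$ times in the first $\lfloor2nm\rfloor$ entries of its list with probability at most $e^{2n}2^{-5n}\le e^{-n}$. Hence at most $\varepsilon m/4$ states of $V$ have more than $5n$ departures, except with probability $4e^{-n}/\varepsilon+o(1)$. This is $o(1)$, because $\varepsilon\ge1/(1000n)$ and $n\ge10^{-3}/\eta$.

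In this case $n\le\log S$, so (8) gives $N_Z\le\min\{J/2,\varepsilon m/4\}$. At least half of the blocks are therefore entirely unseen. Moreover, $F$ contains at least $\varepsilon m/2$ states that have at most $5n$ departures, all using the branch $p$.

Condition on the trajectory, the branch used at each step, all names and the seed. This fixes $F$. The likelihood is a product of factors, each involving the type of at most one state, so the types remain independent. If $v$ has $t$ departures, all using $p$, its conditional probability of being a candidate with a specified index is
$$\frac{B\varepsilon^t/(mJ)}{1-B/m+B\varepsilon^t/m}\ge\frac{B\varepsilon^t}{mJ}.$$
On the events above, the conditional probability that $F$ has no candidate with an entirely unseen block is thus at most $\exp(-B\varepsilon^{5n+1}/4)$.

Case (T) gives $n\le200c_0\log S/\log(2+\Lambda)$. Since $1/\varepsilon$ is an absolute constant times $\eta n$, a small $c_0$ ensures $1/\varepsilon\le2+\Lambda$. It follows that
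$$\varepsilon^{5n+1}\ge(2+\Lambda)^{-6n}\ge S^{-1200c_0}\ge S^{-1/80}.$$
As $B=S^{1/40}$, the failure probability is $o(1)$.

*Step 4: A candidate in $F$, in case (H).* Given the past, a visit to $Z$ lands on any particular state with probability at most $J/m$. The first $S^{0.46}$ visits contain a repeated state with probability at most $S^{0.92}J/m=o(1)$. By (8), we may assume that no state of $Z$ is seen twice.

Define the *tag* of a state in $Z\cup W$ to be its name together with the name of its expert action. The tags are exchangeable and independent of the types and the underlying trajectory. Let $\omega$ comprise:

- the three lists and the seed;
- the expert action names in $D$ and the tags of $W$;
- the tags of $Z$, in order of first visit by the infinitely continued trajectory.

Reordering the tags in this way preserves their law, conditionally on the types and the trajectory. Thus $\omega$ is independent of the types.

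When no state of $Z$ repeats, the histogram is determined by $\omega$ and the total times spent in $V$, $W$ and $D$. So $F$ belongs to a family of at most $(N+1)^3$ sets that is determined by $\omega$. The probability that some set in this family misses $C$ is at most
$$(N+1)^3(1-B/m)^{\varepsilon m}\le(N+1)^3e^{-\varepsilon B}=o(1),$$
because $N\le S^2$ and $\varepsilon B\ge S^{1/20}/1000$.

We also need many states of $W$ that are seen exactly once. Each window of $\ell+1$ steps contains a draw from $U_W$ with conditional probability at least $\gamma/4$, and there are at least $nm/2$ disjoint windows. Hence there are more than $m^{0.9}+1$ such draws with probability $1-o(1)$.

Among the first $\lfloor m^{0.9}\rfloor$ entries of the list for $W$, count those with holding time one whose state occurs nowhere else in the first $m$ entries. The mean is at least $\lfloor m^{0.9}\rfloor/(e\ell)\gtrsim m^{0.7}$, since $\ell\le S^{1/5}$. Changing one entry changes the count by at most three. By McDiarmid's inequality, the count is at least $m^{0.6}$ with probability $1-o(1)$. On the event of Step 1, at least $m^{0.6}\ge JN_Z$ states of $W$ are then seen exactly once.

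*Step 5: Condition 3.* Condition on the types, the underlying trajectory with its lists and branches, the reduction's input and the seed. This fixes the reward table. On the events of Step 1 and of Step 3 or 4, fix a candidate $v_0\in F$ as found there.

Put $J'=\lfloor J/2\rfloor$. We can choose disjoint sets $W_1,\dots,W_{J'}\subseteq W$ of size $m/J$, each with the same numbers of unseen and once-seen states as $Z_{j(v_0)}$. In case (T), all these states are unseen.

Permuting tags among unseen states leaves the reduction's input unchanged. In case (H), so does permuting tags among once-seen states. The sums of $r_E$ over $Z_{j(v_0)},W_1,\dots,W_{J'}$ are therefore conditionally exchangeable.

With ties broken at random, the rank of the first sum is uniform. With probability at least $0.7$, it is at least as large as $J'/4\ge J/12$ of the others, which is condition 3.

All three conditions hold with probability at least $0.7\cdot0.99-o(1)\ge1/2$. ∎

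### 4.6 Combining the Bounds

Lemmas 6 and 7, averaged over the random instance, give a fixed instance on which the reduction fails with probability at least $1/2$. Lemma 5(a) covers the smaller values of $N$. Thus no sample size below the threshold in (T), or in (H) for histogram reductions, is sufficient.

*Proof of Proposition 2.* Let $K$ be the set of seen states, and let $\mu$ be the occupancy of an optimal policy for ILR. Put $\kappa=\mu\{a\ne\pi_E(s)\}$. Disagreeing with the expert earns no reward, and the expert earns $\rho(K)$. Therefore $\kappa\le\rho(K^c)\le2\tau/H(K)$ by Lemma 2.

Invariance gives $\|\mu_S-\mu_SP\|\le\kappa$. By (1) and (2),
$$\|\mu-\rho^E\|\le(2\tau+1)\kappa\le6\tau^2/H(K).$$
Lemma 1 now gives the stated upper bound. The lower bound for ILR is Lemma 5(b), and the one for histogram reductions is case (H). ∎

*Proof of Proposition 1.* Proposition 2 and Lemma 4 give the two upper bounds in the minimum. Lemma 5(a) and case (T) give
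$$N_{\rm traj}\gtrsim\frac{S\tau}{\eta}\max\Big\{1,\min\Big\{\tau,\frac{\Lambda}{\log(2+\Lambda)}\Big\}\Big\},$$
which has the same order. ∎

**The Benchmark** If $T$ is available, take $K$ to be the seen states, $\theta=1/2$ and $L=\lceil252\tau/\eta\rceil$. The set $G=\{s:\Pr_s(\sigma_K>L)\ge1/2\}$ can then be computed exactly. Lemma 2 gives $\rho(G^c)\le2(L+2\tau)/H(K)$, so Lemmas 1 and 3 show that $O(S\tau/\eta)$ samples suffice. This matches Lemma 5(a). The extra factor in Proposition 1 is therefore the price of choosing the reward without the dynamics.

## 5 Related Work

**Imitation with a Fixed Reward** The closest work is Ciosek (2022), from which we take the setting and the strategy of comparing the solver's intrinsic reward with the expert's. That paper proves the $O(S\tau^3/\eta^2)$ upper bound and gives no sample complexity lower bound. Smith et al. (2023) carry the approach over to the batch setting. The support-based rewards of Wang et al. (2019) and the density-based rewards of Choi et al. (2016) are computed from unordered pairs, so Proposition 2 covers them.

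**Tabular Imitation Learning** Rajaraman et al. (2020; 2021) obtain $1/N$ rates for deterministic experts in episodic MDPs, with and without known transitions. Foster et al. (2024) sharpen the analysis of behavioral cloning. Lemma 5(a) is the usual argument from this literature, in which actions at unseen states cannot be guessed. Our main lower bounds apply at sample sizes where the data and the dynamics together already suffice for imitation.

**Known States** Escape probabilities from a set of known states go back to Kearns & Singh (2002). Splitting the demonstrations and tracking exits from the states of the first half is an idea from Mimic-MD (Rajaraman et al., 2020). Algorithm 1 uses this split to select rewarded states without a transition model.

**Changing Rewards** GAIL (Ho & Ermon, 2016) and SQIL (Reddy et al., 2020) use effective rewards that depend on the learner's own experience. They fall outside our definition of a reduction, so our main lower bounds do not apply to them.

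**Missing Mass** Pananjady et al. (2024) and Skorski (2026) study the estimation and variance of the stationary mass of unseen states. We need to control exit times as well. Lemmas 1 and 2 do this with two classical tools, Kac's moment bound and the occupation measure of a stopped chain.

## 6 Conclusions

The guarantee of Ciosek (2022) for the indicator reward can be improved by a factor of order $\tau/\eta$, and no further. On large state spaces, any additional gain requires a reward that uses the order of the demonstration. The best such reward saves up to another factor of $\tau$, but at fixed accuracy it can remain a factor $\log S/\log\log S$ behind a learner that knows the dynamics.

We have not optimized the constants, which are large. We leave open the complexity of the best reduction for a fixed number of actions, and that of histogram reductions when $S<(\tau/\eta)^5$.

## A Additional Proofs

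*Proof of Lemma 1.* Suppose $H(K)\le h$. For $i\ge1$, we have $\sigma_K^i\le i\sum_{t<\sigma_K}(\sigma_K-t)^{i-1}$. The Markov property and induction give $\mathbb E_s\sigma_K^i\le i!\,h^i$ for every $s$. Hence $\mathbb E_s\exp(\sigma_K/(2h))\le2$.

Continue the trajectory forever, and let $K_j$ consist of its first $j$ distinct states. If $H(K_j)\le h$, let $R_j$ be the time between discoveries $j$ and $j+1$. Otherwise put $R_j=0$. The strong Markov property gives
$$\mathbb E\exp\Big(\sum_jR_j/(2h)\Big)\le2^S.$$
If the set seen in $N$ steps has $H(K)\le h$, monotonicity of $H$ implies $\sum_jR_j\ge N$. This has probability at most $2^Se^{-N/(2h)}$, which is at most $\delta$ for $h=N/\big(2(S+\log(1/\delta))\big)$. ∎

*Proof of Lemma 2.* The claim is trivial if $K$ contains every state. Otherwise let $s$ attain $H=H(K)$, and define the distribution
$$\alpha(x)=\frac1H\,\mathbb E_s\sum_{i<\sigma_K}\mathbf 1\{X_i=x\},$$
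where $(X_i)$ is the expert chain. By telescoping, $H(\alpha P-\alpha)$ is the law of $X_{\sigma_K}$ minus the point mass at $s$. Equation (1) then gives $\|\alpha-\rho\|\le2\tau/H$.

At most $t$ indices $i<\sigma_K$ satisfy $\sigma_K-i\le t$, so $\Pr_\alpha(\sigma_K\le t)\le t/H$. Adding the two bounds proves the claim. ∎

*Proof of Lemma 5.* Let $\ell=\lfloor\tau/16\rfloor$ and $0<\gamma\le16\eta/\ell$. The states are $o,v,x$ and $S-3$ leaves, and the initial state is $v$. There are two actions, which have the same effect everywhere except at $x$.

- State $o$ moves to $v$ with probability $\gamma$, and otherwise stays.
- State $v$ moves to $x$ with probability $1/\ell$, and otherwise stays.
- A leaf moves to $o$ with probability $1/\ell$, and otherwise stays.
- At $x$, the expert action moves to a uniform leaf. The other action moves to $v$ with probability $1-4/\ell$, to a uniform leaf with probability $4/\ell^2$, and otherwise to $o$.

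All policies are irreducible and aperiodic. The expert reaches $o$ from anywhere in expected time at most $3\ell$. Started at $o$, it is away from $o$ at any given time with probability at most $3\gamma\ell$. So, from any start, it is at $o$ at time $16\ell$ with probability at least $1-3/16-3\gamma\ell\ge3/4$. Since also $\rho(o)\ge3/4$, the mixing time is at most $\tau$.

The expected number of seen leaves is at most $1+\gamma N$. If $N\le S/(40\gamma)$, at least half of the leaves are unseen with probability at least $0.9$. This condition on $N$ holds for both choices of $\gamma$ below.

(a) Take $\gamma=16\eta/\ell$, so that the leaves have total stationary mass at least $8\eta$. Choose the expert's actions at the leaves independently and uniformly. Flipping them at all unseen leaves preserves the conditional law of the expert, the demonstration and $T$. When half of the leaves are unseen, it moves $\rho^E$ by at least $4\eta$. No output is within $\eta$ of both experts, so the learner fails with probability at least $0.45$ on average over the expert.

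(b) Take $\gamma=16\eta/\ell^2$. By (a), we may assume $N\ge30\ell$. With probability at least $0.8$, the states $o,v,x$ are seen and half of the leaves are unseen.

An optimal policy takes the rewarded action at every seen state other than $x$, so it remains to compare the two actions at $x$ over a cycle between arrivals at $o$. The expert action incurs at least $\ell/2$ unrewarded steps on average, in a cycle of mean length $1/\gamma+2\ell+1$. The other action incurs at most $\ell/4+1$, in a longer cycle of mean length $1/\gamma+\ell(\ell+1)/4+1$. ILR therefore chooses the other action, and
$$\mu_S(o)\le\frac1{1+4\eta}\le1-2\eta,\qquad \rho(o)\ge1-3\gamma\ell>1-\eta.$$
Its error exceeds $\eta$. ∎
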